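\documentclass{article}
\usepackage{times}
\usepackage{geometry}
\usepackage{bm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[parfill]{parskip}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hp}{\hat{\bm p}}
\newcommand{\whp}{\hat p}
\newcommand{\bq}{\tilde{\bm q}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}

\title{Decoding Game by Water-Filling: A Short Proof of the Minimax Optimality of Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Samplers for language models commonly discard unlikely tokens and reweight the rest. Chen, Hagrass, and Klusowski justified this practice by solving Decoding Game, in which Strategist chooses a sampling distribution and Nature perturbs the model's prediction in total variation. Their proof treats two regimes separately, each by passing to the vertices of a polytope and verifying nonsmooth Karush--Kuhn--Tucker conditions. In this paper, we prove their main theorem in about half a page, for all of their objectives and both regimes at once. One scalar equation defines a level. A chord inequality shows that truncating at this level guarantees a payoff at least as high, and one random transfer of probability mass shows that no strategy guarantees more. The proof uses no theorem from optimization or game theory. The same inequalities recover the implicit regularization formula, give conditions for uniqueness, and replace the small-budget hypothesis by a sharp one.
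\end{abstract}

\section{Introduction}

At each step of text generation, a language model predicts a distribution $\hp=(\whp_1,\dots,\whp_d)$ over its vocabulary, and a decoding strategy turns $\hp$ into the distribution $\bm q$ that is actually sampled. Top-$k$ sampling \citep{fan2018} and Nucleus sampling \citep{holtzman2020} do so by deleting the tail of $\hp$. \citet{chen2025} explained this design as protection against model error. They scored a token of true probability $x$ by $f(x)$, with $f$ concave and non-decreasing, and studied the game
\[
\max_{\bm q}\ \min_{\bm p:\,d_{\mathrm{TV}}(\bm p,\hp)\le\epsilon}\ \sum_{i=1}^d q_if(p_i).
\]
Their main theorem says that it is optimal to keep the most probable tokens, up to an explicit threshold, and to weight token $i$ by the reciprocal of $f(\whp_i)-f(\whp_i-\epsilon)$. To first order, this is renormalization when $f=\log$ and temperature scaling when $f$ is a power. Our aim is to prove this theorem directly.

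\subsection{Motivation and our approach}

\textbf{Solving from the inside.} The original proof follows the order of play. It first computes Nature's best response to a general $\bm q$, which is a non-convex problem, and then certifies a maximizer of the resulting nonsmooth function. Both stages depend on whether $\epsilon$ is smaller than the least predicted probability, so both are carried out twice.

\textbf{Starting from the value.} Optimality requires less. It suffices to find a number $v$ that the proposed strategy always achieves, and one randomized move of Nature under which every token scores at most $v$ on average. Suppose Nature removes mass $\epsilon$ from one random token. To bring the mean score of token $i$ down to $v$, it must choose that token with probability
\[
\frac{\max\{f(\whp_i)-v,\,0\}}{f(\whp_i)-f(\whp_i-\epsilon)}.
\]
We define $v$ by requiring these probabilities to sum to one. The threshold of \citet{chen2025} then keeps the tokens whose score is at least $v$. Their hypothesis for small budgets ensures that the last token can receive the removed mass without its score exceeding $v$.

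\subsection{Contribution}

\begin{itemize}
\item \textbf{A short proof at full strength.} Theorem \ref{thm:main} is Theorem 4.7 of \citet{chen2025}, with the same hypotheses. Its proof, in Appendix \ref{app:main}, rests on the definition of concavity and the fact that a minimum is at most an average.
\item \textbf{Consequences of the two bounds.} In Section \ref{sec:q}, we recover their two log-likelihood theorems and give conditions under which the optimal strategy is unique.
\item \textbf{A sharp condition for small budgets.} In Section \ref{sec:gen}, we determine for strictly increasing $f$ exactly when the truncated strategy is optimal. The proof of the main theorem does not depend on this result.
\end{itemize}

\section{Related works}

\subsection{Existing analysis of Decoding Game}

The only earlier proof of the theorem that we know is in Appendix A.2 of \citet{chen2025}. In each regime, it invokes the vertex principle for concave minimization, identifies the relevant vertices of the feasible set, and orders the optimizer by a rearrangement argument. It then uses strong duality and the subdifferential of a maximum to write down the Karush--Kuhn--Tucker (KKT) system, solves for the multipliers, and checks their signs.

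We need none of these steps, but our certificate is implicit in theirs. Our level $v$ equals their multiplier $\nu^*$, and our transfer probabilities are their coefficients $\gamma$, including the choice of the last token as the receiver. We define these quantities first, in a form that makes the signs automatic, and use them directly as a strategy for Nature. More recently, \citet{ji2026} derived several samplers from regularized problems on the simplex, again through KKT conditions.

\subsection{Attack--defense games and water-filling}

Lowering the best options of an opponent to a common level is a classical idea. It solves the game in which one unit attacks, and one unit defends, one of several targets of unequal value \citep{dresher1961,vorobev1968}. It also underlies the ORIGAMI algorithm for security games \citep{kiekintveld2009}; see \citet{emadi2020} for zero-sum games with several resources. The equation for the level has the form of water-filling \citep{boyd2004}. We borrow this idea, with Strategist as the attacker.

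Decoding Game has two further features: the payoff is nonlinear in Nature's move, and the mass that Nature removes must be given to other tokens. We handle the first by bounding a concave function below by its chord, a standard device in separable non-convex programming \citep{falk1969}. The second is where the hypotheses of the theorem enter.

\section{Formulation}

\subsection{Notations}

We write $x_+=\max\{x,0\}$ and let $\bm e_i$ be the $i$th coordinate vector of $\R^d$. The symbols $\bm p,\bm q,\hp$ denote probability vectors on $\{1,\dots,d\}$, and $f(\bm p)=(f(p_1),\dots,f(p_d))$. Since $\bm p$ and $\hp$ have the same total mass,
\[
d_{\mathrm{TV}}(\bm p,\hp)=\tfrac12\|\bm p-\hp\|_1=\sum_{i}(\whp_i-p_i)_+=\sum_i(p_i-\whp_i)_+.
\]

\subsection{Decoding Game}

Fix a prediction $\hp$, a budget $\epsilon>0$, and a non-decreasing concave function $f:(0,1]\to\R$. Set $f(0)=\lim_{x\downarrow0}f(x)$, with the convention $0\cdot(-\infty)=0$. Strategist announces $\bm q$, and Nature replies with a member of $N(\hp)=\{\bm p:d_{\mathrm{TV}}(\bm p,\hp)\le\epsilon\}$. A strategy is \emph{optimal} if it maximizes the guaranteed payoff
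\begin{equation}
V(\bm q)=\min_{\bm p\in N(\hp)}\bm q^\top f(\bm p).\tag{$f$-ODG}\label{eq:game}
\end{equation}

\section{Theoretical analysis}

We describe Nature's strategy, then Strategist's, and then weaken the hypotheses. The following assumptions are those of \citet{chen2025}.

\begin{ass}\label{ass:order}
The tokens are labeled so that $\whp_1\ge\dots\ge\whp_d$, and $\whp_d>0$.
\end{ass}

\begin{ass}\label{ass:budget}
One of the following holds:
\begin{itemize}[itemsep=0pt,topsep=0pt]
\item[(i)] $\whp_d\le\epsilon<\whp_1$ and $f(0)=-\infty$;
\item[(ii)] $0<\epsilon<\whp_d$ and $\sum_{i=1}^{d-1}\frac{f(\whp_i)-f(\whp_d+\epsilon)}{f(\whp_i)-f(\whp_i-\epsilon)}\ge1$.
\end{itemize}
\end{ass}

Let $\hat\imath=\max\{i:\whp_i>\epsilon\}$, so that $\hat\imath<d$ in case (i) and $\hat\imath=d$ in case (ii). For $i\le\hat\imath$, write
\[
a_i=f(\whp_i),\qquad g_i=f(\whp_i)-f(\whp_i-\epsilon)
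\]
for the score of token $i$ and the most that Nature can lower it. The $a_i$ are non-increasing, and $g_i\ge g_1$ by concavity. The formula to be proved divides by $g_1$, so, like the original statement, ours presupposes $g_1>0$.\footnote{If $g_1=0$, then $f$ equals its maximum throughout $[\whp_1-\epsilon,1]$, and the greedy strategy $\bm e_1$ is optimal.}

\subsection{$p$-strategy: one random transfer}\label{sec:p}

Consider the piecewise linear function
\[
\Phi(t)=\sum_{i\le\hat\imath}\frac{(a_i-t)_+}{g_i}.
\]
It is continuous, decreases strictly from $+\infty$ to $0$ on $(-\infty,a_1]$, and vanishes afterwards. Hence there is a unique \emph{level} $v$ with $\Phi(v)=1$, and
\begin{equation}\label{eq:sign}
\Phi(t)-1\ \text{ has the same sign as }\ v-t.
\end{equation}
Nature draws a token $J\le\hat\imath$ and moves mass $\epsilon$ from it to the last token:
\begin{equation}\label{eq:transfer}
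\PP(J=i)=\frac{(a_i-v)_+}{g_i},\qquad \bm P=\hp-\epsilon\bm e_J+\epsilon\bm e_d.
\end{equation}
The probabilities sum to $\Phi(v)=1$, and $\bm P\in N(\hp)$ because $\whp_J>\epsilon$.

\subsection{$q$-strategy: truncation at the level}\label{sec:q}

\begin{theorem}[{\citealp[Theorem 4.7]{chen2025}}]\label{thm:main}
Suppose Assumptions \ref{ass:order} and \ref{ass:budget} hold. For $I\le\hat\imath$, put
\[
S_I=\sum_{i=1}^{I-1}\frac{f(\whp_i)-f(\whp_I)}{f(\whp_i)-f(\whp_i-\epsilon)},
\]
and let $\hat I=\max\{I\le\hat\imath:S_I\le1\}$. Then the strategy
\[
\tilde q_i\propto\frac{\epsilon}{f(\whp_i)-f(\whp_i-\epsilon)}\,\mathds 1_{(i\le\hat I)}
\]
is optimal for \eqref{eq:game}.
\end{theorem}

The proof, in Appendix \ref{app:main}, shows that $V(\bq)\ge v\ge V(\bm q)$ for every $\bm q$. It therefore also identifies $v$ as the value of the game and \eqref{eq:transfer} as an optimal randomized strategy for Nature. We record two consequences.

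\begin{coro}\label{coro:reg}
In case (i) of Theorem \ref{thm:main}, $V(\bm q)=\bm q^\top f(\hp)-\max_{i\le\hat\imath}q_ig_i$ if $\bm q$ is supported on $\{1,\dots,\hat\imath\}$, and $V(\bm q)=-\infty$ otherwise.
\end{coro}

\begin{coro}\label{coro:unique}
In Theorem \ref{thm:main}, suppose that $S_{\hat I}<1$ and, in case (ii), that the sum in Assumption \ref{ass:budget} exceeds $1$. Then $\bq$ is the only optimal strategy. If instead $S_{\hat I}=1$, then truncating at $\hat I-1$ is optimal as well.
\end{coro}

\textbf{Log-likelihood.} Take $f=\log$ and $\hat w_i=\epsilon/g_i$. The penalty in Corollary \ref{coro:reg} becomes $\epsilon\max_{i\le\hat\imath}q_i/\hat w_i$, and $S_I\le1$ becomes $\sum_{i<I}\hat w_i\log(\whp_i/\whp_I)\le\epsilon$. This gives Theorems 4.3 and 4.4 of \citet{chen2025}.

\textbf{Ties.} The original statement calls $\bq$ ``the'' optimal strategy. Corollary \ref{coro:unique} justifies this except in two boundary cases, and shows that uniqueness fails in the first, $S_{\hat I}=1$. It can fail in the second too. For $f(x)=x$, $\hp=(0.6,0.4)$ and $\epsilon=0.1$, the sum in (ii) equals $1$, and both $\bq=(1,0)$ and $(\frac12,\frac12)$ guarantee $v=\frac12$.

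\subsection{Generalization from a single receiver}\label{sec:gen}

The inequality in (ii) is used only to let token $d$ absorb the transferred mass. Nature can also choose the receiver at random, and this gives the exact condition.

\begin{prop}\label{prop:sharp}
Suppose Assumption \ref{ass:order} holds, $f$ is strictly increasing and concave, and $0<\epsilon<\whp_d$. Define $v$, $\hat I$ and $\bq$ as above, and suppose that at least one token is discarded, that is, $\hat I<d$. Then $\bq$ is optimal if and only if
\[
R:=\sum_{j>\hat I}\frac{v-f(\whp_j)}{f(\whp_j+\epsilon)-f(\whp_j)}\ge1.
\]
\end{prop}

For example, let $f(x)=x$ and $\hp=(\frac12,\frac14,\frac14)$. At $\epsilon=0.15$, condition (ii) fails, but $R=\frac43$ and $\bq=\bm e_1$ is optimal. At $\epsilon=0.2$, we have $R=\frac12$, and $\bq=\bm e_1$ guarantees $0.3$ while the uniform distribution guarantees $\frac13$.

\section{Conclusion}

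We derived the solution of the one-step Decoding Game from the equation $\Phi(v)=1$. Its root is both the value of the game and the truncation level, its summands are Nature's probabilities, and their slopes are proportional to Strategist's weights. The regimes of the original theorem differ only in why Nature can safely give mass to the last token: either Strategist cannot use that token, or its score stays at most $v$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

For $I\le\hat\imath$ we have $S_I=\Phi(a_I)$, so by \eqref{eq:sign}, $S_I\le1$ if and only if $a_I\ge v$. As the $a_i$ are non-increasing, the indices $i\le\hat\imath$ with $a_i\ge v$ are exactly $1,\dots,\hat I$. Thus $\Phi(v)=1$ reads
\begin{equation}\label{eq:level}
\sum_{i\le\hat I}\frac{a_i-v}{g_i}=1.
\end{equation}

\textbf{The strategy $\bq$ guarantees $v$.} Let $\bm p\in N(\hp)$ and $x_i=(\whp_i-p_i)_+/\epsilon$, so that $x_i\ge0$ and $\sum_ix_i\le1$. By monotonicity and then concavity,
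\begin{equation}\label{eq:chord}
f(p_i)\ge f(\whp_i-x_i\epsilon)\ge(1-x_i)f(\whp_i)+x_if(\whp_i-\epsilon)=a_i-x_ig_i\qquad(i\le\hat\imath).
\end{equation}
Together with \eqref{eq:level}, this gives
\begin{equation}\label{eq:lower}
\sum_{i\le\hat I}\frac{f(p_i)-v}{g_i}\ge1-\sum_{i\le\hat I}x_i\ge0.
\end{equation}
The left side is a positive multiple of $\bq^\top f(\bm p)-v$. Hence $V(\bq)\ge v$.

\textbf{No strategy guarantees more.} If $q_i>0$ for some $i>\hat\imath$, we are in case (i), and moving all the mass $\whp_i\le\epsilon$ to token $1$ shows that $V(\bm q)=-\infty$. So let $\bm q$ be supported on $\{1,\dots,\hat\imath\}$, and draw $\bm P$ as in \eqref{eq:transfer}. For $i\le\hat\imath$ with $i\ne d$,
\begin{equation}\label{eq:mean}
\EE f(P_i)=a_i-g_i\,\PP(J=i)=\min\{a_i,v\}\le v.
\end{equation}
Token $d$ can lie in the support only in case (ii). There the hypothesis gives $\Phi(f(\whp_d+\epsilon))\ge1$, so $f(P_d)\le f(\whp_d+\epsilon)\le v$ by \eqref{eq:sign}. Therefore
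\[
V(\bm q)\le\EE\big[\bm q^\top f(\bm P)\big]\le v\le V(\bq),
\]
and $\bq$ is optimal.\qed

\subsection{Proof of Corollary \ref{coro:reg}}

The value $-\infty$ was obtained above. If $\bm q$ is supported on $\{1,\dots,\hat\imath\}$, choose $j\le\hat\imath$ maximizing $q_jg_j$. Multiplying \eqref{eq:chord} by $q_i$ and summing gives $\bm q^\top f(\bm p)\ge\bm q^\top f(\hp)-q_jg_j$ for every $\bm p\in N(\hp)$. Since $q_d=0$, equality holds at $\bm p=\hp-\epsilon\bm e_j+\epsilon\bm e_d$.\qed

\subsection{Proof of Corollary \ref{coro:unique}}

Under the strict inequalities, \eqref{eq:sign} gives $a_i>v$ for $i\le\hat I$ and, in case (ii), $a_d\le f(\whp_d+\epsilon)<v$. Hence $\hat I<d$ in both cases, $J$ takes each of the values $1,\dots,\hat I$ with positive probability, and $\EE f(P_i)<v$ for $\hat I<i\le\hat\imath$. An optimal $\bm q$ must therefore vanish beyond $\hat I$. Its payoff against $\bm P$ is then $\bm q^\top f(\hp)-q_Jg_J$. This is always at least $v$ and has mean at most $v$, so it is constant. Thus $q_ig_i$ is the same for all $i\le\hat I$, that is, $\bm q=\bq$.

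If $S_{\hat I}=1$, then $\hat I\ge2$ and $a_{\hat I}=v$. The last term of \eqref{eq:level} vanishes, so \eqref{eq:level} and \eqref{eq:lower} also hold with $\hat I-1$ in place of $\hat I$.\qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Here $\hat\imath=d$. Put $h_i=f(\whp_i+\epsilon)-a_i$, so that $0<h_i\le g_i$. Equations \eqref{eq:level}--\eqref{eq:lower} did not use the inequality in (ii), and both inequalities in \eqref{eq:lower} are equalities at $\bm p=\hp-\epsilon\bm e_1+\epsilon\bm e_d$. Hence $V(\bq)=v$.

\textbf{Case 1: $R\ge1$.} In \eqref{eq:transfer}, replace the receiver $d$ by a random token $K>\hat I$, independent of $J$, with $\PP(K=j)=(v-a_j)/(Rh_j)$. Then $\EE f(P_i)=v$ for $i\le\hat I$, as in \eqref{eq:mean}, and $\EE f(P_j)=a_j+(v-a_j)/R\le v$ for $j>\hat I$. So $V(\bm q)\le v$ for every $\bm q$.

\textbf{Case 2: $R<1$.} Let $\delta=\min_ih_i/g_i\in(0,1]$. Set $u_i=1/g_i$ for $i\le\hat I$ and $u_i=\delta/h_i$ for $i>\hat I$. Then $u_ig_i\le1$ and $u_ih_i\ge\delta$ for all $i$, and $\sum_iu_i(a_i-v)=1-\delta R$ by \eqref{eq:level}. Given $\bm p\in N(\hp)$, let $x_i$ be as before and $y_i=(p_i-\whp_i)_+/\epsilon$, so that $s:=\sum_ix_i=\sum_iy_i\le1$. The chords on the two sides of $\whp_i$ give $f(p_i)\ge a_i-x_ig_i+y_ih_i$, whence
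\[
\sum_iu_i\big(f(p_i)-v\big)\ge1-\delta R-s+\delta s=(1-s)(1-\delta)+\delta(1-R)\ge\delta(1-R)>0.
\]
The strategy proportional to $\bm u$ therefore guarantees more than $v$, and $\bq$ is not optimal.\qed

\end{document}
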